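# Resilient Distributed Parameter Estimation with Private Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a fixed directed sensor network can estimate a constant $d$-dimensional parameter despite Byzantine sensors. Known redundancy requirements, such as $d+2f$ scalar sensors against $f$ faults, presume that the adversary knows all regressors. We let each regressor direction be either public or private. A private direction is drawn independently from a density on a known subspace and is seen only by its own sensor. The adversary knows the parameter, reads every message, and has unlimited computing power, while the sensors share no secret. Assuming that each sensor is persistently excited along its own directions, we give a necessary and sufficient condition for consistent estimation, for every graph and every family of fault sets. When the densities are full-dimensional, a sensor with a direction of its own withstands any number of faults, provided that $d+1$ directions reach it through normal sensors. This is one more than is needed without attacks. In that setting, under noise of bounded variance, $n>d$ strongly connected normal sensors with one direction each attain the error $k^{-(1-d/n)/2+o(1)}$ at time $k$. These algorithms may have a cost exponential in the network size. We also give a rule of linear cost for the case where a fully excited normal sensor reaches the others.

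## I. Introduction

In distributed identification and adaptive control, each sensor observes a linear regression in a common unknown parameter. One sensor is often excited in only a few directions. Without faults this is harmless, since cooperation allows the network to be excited collectively [1], [2].

Faulty sensors change the picture. Resilient estimators usually discard or attenuate suspicious data, and so need redundant measurements or a densely connected graph [3]–[6]. For time-varying regressors, Yan, Li, and Ishii [7] combined trimming with dynamic regressor extension and mixing. Their estimator tolerates $f$ faulty in-neighbors per sensor if the graph is strongly $(3f+1)$-robust with respect to a set of individually excited sensors.

Some redundancy is known to be unavoidable. To tolerate $f$ faults, the measurements must determine the unknown after any $2f$ sensors are deleted [8]. In a network, this must hold for the measurements that still reach each sensor [3]. A similar criterion involving two fault sets governs hypothesis testing, even with authenticated messages [9]. The attacks in [3], [8], however, use exact knowledge of the measurement matrices. In the regression model of [7], a regressor is a signal measured locally, and other sensors need not know it exactly. We ask how much redundancy is needed when they do not.

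Hidden information has been used for security before. The closest work is the moving-target defense of Weerakkody and Sinopoli [10], which lowers $2f$ to $f$. There, a central estimator knows the secret system matrices, and the attacker cannot read the true outputs. In [11], agents rate their neighbors on their own data and tolerate any number of faults, but each agent could also learn alone. Trusted side information at a single decoder is used in [12]–[14].

Our setting has a further difficulty. If no sensor is excited on its own, the regressors that could serve as secrets are also the data that must be shared, and the adversary reads everything that is shared. We resolve this by disclosing the regressors at increasing precision, so that digits not yet released authenticate the current estimate. The results are as follows.

1. **An exact condition (Theorem 1).** For any digraph, any family of fault sets, and any assignment of public and private directions, we characterize the sensors that can estimate the parameter. The model with known regressors is a special case. For $d\ge2$ and scalar sensors with full-dimensional private directions on a complete graph, the threshold $d+2f$ becomes exactly $d+f+1$.
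2. **A rate against any number of faults (Theorem 2).** With full-dimensional private directions, a second algorithm needs neither the graph nor a bound on the faults. Its error exponent under noise approaches the fault-free value $1/2$ as more normal sensors reach a given one.
3. **A lightweight rule (Theorem 3).** Suppose that one fully excited normal sensor reaches the others through normal sensors, and that each of those has a full-dimensional private direction. Then a one-hop rule attains the exponent $1/2$ with no robustness condition.

We borrow several ideas: delayed key disclosure [15], gradual release of secrets [16], union bounds over short transcripts [17], a selection rule for banks of estimators [18], and impossibility proofs by duplicating nodes [19].

Sections II and III give preliminaries and the problem. Section IV proves the exact condition, and Section V derives the rates. Section VI works through examples, and Section VII concludes.

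## II. Preliminaries

The sensors $\mathcal V=\{1,\dots,m\}$ communicate synchronously over a fixed digraph $\mathcal G=(\mathcal V,\mathcal E)$. A message crosses a link in one step, and its receiver knows on which link it arrived. For $F\subset\mathcal V$ and $i\notin F$, let $U_i(F)$ consist of $i$ and all sensors with a directed path to $i$ that avoids $F$. Every link entering $U_i(F)$ from outside starts in $F$.

We assume $d\ge2$. A prime denotes transposition, and $P_K$ is the orthogonal projection onto a subspace $K\subseteq\mathbb R^d$. Constants in $O(\cdot)$ may depend on the realization, but not on time.

A *grid size* is a number $\gamma=2^{-p}$ with an integer $p\ge0$. We write $[z]_\gamma$ for $z$ rounded down to a multiple of $\gamma$. A vector in a subspace $L$ is rounded coordinatewise in a fixed orthonormal basis of $L$. The level sets of this rounding are the *$\gamma$-cells*. They are nested as $\gamma$ decreases and have diameter at most $\sqrt d\,\gamma$.

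The following lemma says that coarse knowledge of $h$ does not suffice to find a vector almost orthogonal to it.

**Lemma 1.** *Let $h$ have a density on a subspace $L\subseteq\mathbb R^d$. For $n$ in a countable set, let $v_n:L\to L$ be measurable and take at most $M_n$ nonzero values on each $\gamma_n$-cell. If $\rho_n>0$ and $\sum_nM_n\rho_n<\infty$, then almost surely (a.s.)*

$$|h'v_n(h)|\ge\rho_n\gamma_n\|v_n(h)\|\quad\text{for all but finitely many }n.$$

*Proof.* Let $r=\dim L$, and consider the box $[-R,R)^r$ with $R$ a positive integer. It consists of $(2R/\gamma_n)^r$ cells. A fixed $v\ne0$ has a coordinate of magnitude at least $\|v\|/\sqrt d$. Integrating along that coordinate, the set $\{|h'v|<\rho_n\gamma_n\|v\|\}$ has volume at most $2\sqrt d\,\rho_n\gamma_n^r$ in one cell. Hence the $n$-th inequality fails on a subset of the box of volume at most $2\sqrt d\,(2R)^rM_n\rho_n$. By the Borel–Cantelli lemma, the points with infinitely many failures have volume zero. This holds for every $R$, and $h$ has a density. ∎

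## III. Problem Formulation

At each time $k\ge1$, sensor $i$ measures $y_i(k)\in\mathbb R$ and $\phi_i(k)\in\mathbb R^d$, where

$$y_i(k)=\theta'\phi_i(k)+w_i(k),\qquad \phi_i(k)=\sum_{\ell\in I_i}u^\ell(k)h_\ell. \tag{1}$$

Here $\theta\in\mathbb R^d$ is unknown. The constant vectors $h_\ell$ are the *directions* of the sensor, and $u_i(k)=(u^\ell(k))_{\ell\in I_i}$ is a known deterministic input. The finite index sets $I_i$ are disjoint and may be empty. Let $N$ be the total number of directions.

### A. Regressor model

**Assumption 1 (Local excitation and noise).** There are $T,\Delta>0$ such that $\sum_{t=k}^{k+T-1}u_i(t)u_i(t)'\succeq\Delta I$ for all $k$ and all $i$ with $I_i\ne\varnothing$. The noises $w_i(k)$ are independent of each other and of the directions. They have mean zero and variance at most $\sigma^2$, where $\sigma=0$ is allowed.

The excitation is required in dimension $|I_i|$ only. For instance, a sensor with one constant regressor satisfies it.

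**Assumption 2 (Public and private directions).** Each $h_\ell$ lies in a known subspace $L_\ell\ne\{0\}$. If $\dim L_\ell=1$, then $h_\ell$ is a known nonzero vector and is called *public*. Otherwise $h_\ell$ has a density on $L_\ell$ and is called *private*. The directions are independent.

The densities are arbitrary. A private direction may thus be a known nominal vector plus an arbitrarily small random perturbation. A known zero pattern corresponds to a coordinate subspace $L_\ell$. We abbreviate $P_{L_\ell}$ to $P_\ell$.

By time $T$, sensor $i$ can compute its directions from $\phi_i$ and $u_i$. Put $z_\ell=h_\ell'\theta$. The least-squares regression of $y_i$ on $u_i$ gives, for $k\ge T$,

$$\hat z_\ell(k)=z_\ell+e_\ell(k),\qquad \mathbb E\,e_\ell(k)^2\le c_0\sigma^2/k, \tag{2}$$

with $c_0=2T/\Delta$. The error vector is $(\sum u_iu_i')^{-1}\sum u_iw_i$, so it does not depend on the directions.

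### B. Attack model

**Assumption 3 (Attack model).** The faulty sensors form a fixed unknown set $F$ from a known family $\mathfrak F$. The other sensors are *normal*. The adversary knows $\theta$, the graph, the algorithm, all probability laws, and the data of the faulty sensors. It reads every message on every link, including those of the current step. Each message of a faulty sensor is an arbitrary measurable function of this information and of an independent random seed.

The $f$-local and $f$-total models are particular families $\mathfrak F$. The restriction on the adversary is that it learns the local data of normal sensors only through their messages.

### C. Resilient parameter estimation

**Definition 1.** An algorithm is *resilient at sensor $i$* if its estimate satisfies $\hat\theta_i(k)\to\theta$ a.s. for every $\theta$, every $F\in\mathfrak F$ with $i\notin F$, and every attack.

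The probability is over the directions, noises, and random seeds. The algorithm may depend on $\mathcal G$, $\mathfrak F$, and all other known data.

## IV. Main Results

This section states the condition, describes an algorithm that works under it, and shows that no algorithm works without it.

### A. Verifiability

For a fixed subspace $K$ and an index set $C$, put

$$W(K,C)=K+\operatorname{span}\{h_j:j\in C\}.$$

A nonzero polynomial in the private directions vanishes with probability zero. Hence $\dim W(K,C)$ is a.s. equal to a constant, which we denote by $\operatorname{rk}(K,C)$. We call $\ell\in B$ *redundant in $B$ given $K$* if $\operatorname{rk}(K,B\setminus\{\ell\})=\operatorname{rk}(K,B)$.

**Lemma 2.** *If $\ell\notin C$ and $\operatorname{rk}(K,C\cup\{\ell\})=\operatorname{rk}(K,C)$, then $L_\ell\subseteq W(K,C)$ a.s.*

*Proof.* Condition on the directions in $C$. If $W(K,C)\cap L_\ell$ is a proper subspace of $L_\ell$, then $h_\ell$ a.s. lies outside it and raises the dimension. By the hypothesis, this case has probability zero. ∎

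We only use subspaces $K$ that are sums of some of the $L_\ell$. There are finitely many, so we discard a null set and assume that all these dimensions and inclusions hold.

Let $B_i(F)=\bigcup_{j\in U_i(F)}I_j$ be the directions that reach $i$ while avoiding $F$. A *triple* consists of a sensor $i$ and an unordered pair of possibly equal sets $F_1,F_2\in\mathfrak F$ not containing $i$. For a triple, write

$$B_1=B_i(F_1),\qquad B_2=B_i(F_2),\qquad A=B_i(F_1\cup F_2)\subseteq B_1\cap B_2 .$$

Starting from $K_0=\{0\}$, define

$$\begin{aligned}\mathcal T_\lambda&=\{\ell\in A:\ L_\ell\not\subseteq K_{\lambda-1},\ \ell\text{ is redundant in }B_1\text{ or }B_2\text{ given }K_{\lambda-1}\},\\ K_\lambda&=K_{\lambda-1}+\textstyle\sum_{\ell\in\mathcal T_\lambda}L_\ell .\end{aligned}\tag{3}$$

The elements of $\mathcal T_\lambda$ are the *keys of level $\lambda$*. The levels are disjoint. A nonempty level raises the dimension, and an empty level stops the recursion, so $\mathcal T_{d+1}=\varnothing$.

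**Definition 2.** A triple is *verifiable* if $\operatorname{rk}(K_d,A)=d$. A sensor is *verifiable* if all its triples are.

The data in $A$ can be trusted under both hypotheses $F_1$ and $F_2$. If one hypothesis can predict $z_\ell$ without using $h_\ell$, then $h_\ell$ can test that prediction. Since $h_\ell$ is not exactly known to the adversary, this one scalar test certifies the whole vector $P_\ell\theta$. Certified components may then make further predictions possible.

When $F_1=F_2$, Lemma 2 and induction give $K_d\subseteq W(\{0\},A)$. Therefore a verifiable sensor satisfies

$$\operatorname{rk}(\{0\},B_i(F))=d\quad\text{for all }F\in\mathfrak F\text{ with }i\notin F. \tag{4}$$

For each key $\ell\in\mathcal T_\lambda$, fix $a(\ell)\in\{1,2\}$ such that $\ell$ is redundant in $B_{a(\ell)}$ given $K_{\lambda-1}$. Also fix a minimal set $C_\ell\subseteq B_{a(\ell)}\setminus\{\ell\}$ with $h_\ell\in W(K_{\lambda-1},C_\ell)$. These choices depend only on the function $\operatorname{rk}$. The next lemma shows that a prediction never uses a key of another level.

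**Lemma 3.** *For $\ell\in\mathcal T_\lambda$, the directions in $C_\ell$ are linearly independent modulo $K_{\lambda-1}$, and $C_\ell\cap A\subseteq\mathcal T_\lambda$.*

*Proof.* Let $K=K_{\lambda-1}$ and $j\in C_\ell$. By minimality, $h_\ell\notin W(K,C_\ell\setminus\{j\})$. Thus $h_j\notin W(K,C_\ell\setminus\{j\})$, which proves independence and shows that $L_j\not\subseteq K$. Moreover, $h_j$ has a nonzero coefficient in the expansion of $h_\ell$. Solving for $h_j$ shows that $j$ is redundant in $B_{a(\ell)}$ given $K$. If $j\in A$, then $j\in\mathcal T_\lambda$ by (3). ∎

### B. Description of the algorithm

Let $Q$ be the number of triples of verifiable sensors. Phases $t=1,2,\dots$ serve these triples cyclically. Put

$$\Gamma=(N+3)^{d+1},\qquad g_\lambda=(N+3)^{d+1-\lambda},\qquad \varepsilon_t=2^{-\Gamma^t}.$$

Phase $t$ begins at time $k_t=T+\lceil\sigma^2\varepsilon_{t+1}^{-3}\rceil+c\,\Gamma^t$, where the integer $c$ is chosen below. To *disclose $j$ on grid $\gamma$* means that the owner of $j$ sends the pair $([h_j]_\gamma,[\hat z_j(k_t)]_\gamma)$ along a prescribed path. Normal sensors only disclose and forward. A sensor treats its own disclosures as received pairs.

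Given received pairs $(\tilde h_j,\tilde z_j)$, let $\operatorname{sol}(K,x,C)$ be the Moore–Penrose solution $\xi$ of

$$E_K'\xi=E_K'x,\qquad \tilde h_j'\xi=\tilde z_j\quad(j\in C),$$

where the columns of $E_K$ form an orthonormal basis of $K$.

---

**Algorithm 1: Phase $t$, serving the triple $(i,F_1,F_2)$**

1. Set $\varepsilon=\varepsilon_t$ and $x_0=0$.
2. For $\lambda=1,\dots,d$, treat the keys of $\mathcal T_\lambda$ one after another. For the $s$-th key $\ell$, put $\gamma=\varepsilon^{1+sg_\lambda}$ and do the following.
   - *(Prediction)* Each $j\in C_\ell$ is disclosed on grid $\gamma$ along a path to $i$ avoiding $F_{a(\ell)}$. Sensor $i$ computes $\xi_\ell=\operatorname{sol}(K_{\lambda-1},x_{\lambda-1},C_\ell)$.
   - *(Test)* After $\xi_\ell$ is fixed, $\ell$ is disclosed on grid $\gamma$ along a path to $i$ avoiding $F_1\cup F_2$. The key *passes* if $|\tilde h_\ell'\xi_\ell-\tilde z_\ell|\le\gamma/\varepsilon$.

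   After level $\lambda$, let $x_\lambda\in K_\lambda$ minimize $\sum_{\ell\in\mathcal T_1\cup\dots\cup\mathcal T_\lambda}\|P_\ell(x-\xi_\ell)\|^2$.
3. The directions in $B_1$, $B_2$, and $A$ are disclosed to $i$ on grid $\varepsilon$, along paths avoiding $F_1$, $F_2$, and $F_1\cup F_2$, respectively.
4. If all keys passed, sensor $i$ stores $x^{F_1,F_2}=\operatorname{sol}(K_d,x_d,A)$. Otherwise it stores $x^{F_1,F_2}=\operatorname{sol}(\{0\},0,B_{3-a(\ell)})$, where $\ell$ is the first key that failed. In each case it uses the corresponding copies from Step 3.

---

The stored vectors are initially zero, and $x^{F_2,F_1}=x^{F_1,F_2}$. At every time, sensor $i$ applies a selection rule in the manner of [18], with $G$ and $G'$ ranging over the sets in $\mathfrak F$ that do not contain $i$:

$$\hat F\in\arg\min_G\max_{G'}\|x^{G,G'}-x^{G,G}\|,\qquad \hat\theta_i(k)=x^{\hat F,\hat F}. \tag{5}$$

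Transmitted numbers are clipped to $[-1/\varepsilon_t,1/\varepsilon_t]$. Since $1+Ng_1\le\Gamma$, all grid sizes in phase $t$ are at least $\varepsilon_{t+1}$. A disclosure therefore has $O(\Gamma^t)$ bits. We choose $c$ so that phase $t$ takes at most $c\,\Gamma^t$ steps when each link carries one bit per step. Missing bits are read as zeros.

### C. Convergence analysis

By (2) and Chebyshev's inequality, $\mathbb P(|e_j(k_t)|>\varepsilon_{t+1})\le c_0\varepsilon_{t+1}$, which is summable. Thus, a.s. for all large $t$, clipping is inactive at normal sensors and their disclosures on grid $\gamma$ have error $O(\gamma)$.

Suppose that the directions in $C$ are independent modulo $K$, or that $W(K,C)=\mathbb R^d$. Then the exact coefficient matrix in $\operatorname{sol}$ has full rank, so its pseudoinverse is locally Lipschitz. If $P_K(x-\theta)$ and the errors of the received pairs are $O(\gamma)$ with $\gamma\to0$, it follows that

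$$\operatorname{sol}(K,x,C)=P_{W(K,C)}\theta+O(\gamma). \tag{6}$$

We first show that a prediction that passes is accurate, whoever supplied the data for it.

**Lemma 4.** *Fix a triple of a verifiable sensor, and let the true fault set be $F_1$ or $F_2$. Almost surely, in all sufficiently late phases serving this triple, every key $\ell\in\mathcal T_\lambda$ that passes satisfies $\|P_\ell(\xi_\ell-\theta)\|=O(\varepsilon^{g_\lambda-2})$.*

*Proof.* Let $\ell$ be the $s$-th key of its level. Put $v=P_\ell(\xi_\ell-\theta)$ and $\gamma_0=\varepsilon^{1+(s-1)g_\lambda}$, so that $\gamma=\gamma_0\varepsilon^{g_\lambda}$.

Every disclosure of $\ell$ made before $\xi_\ell$ is fixed has grid size at least $\gamma_0$. Indeed, earlier phases use grid sizes of at least $\varepsilon_t$. In the current phase, Lemma 3 shows that $\ell$ can have been disclosed only for earlier keys of the same level. In total there are at most $(N+1)t$ such disclosures, counting identical copies once.

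Suppose that $\ell$ is private. Its owner is normal, because $\ell\in A$. Condition on the other directions, all noises, and the adversary's seed. Then $h_\ell$ keeps its density, and $v$ is a function of the earlier disclosures of $\ell$.

On one $\gamma_0$-cell, the vector parts of these disclosures are constant. The number $h_\ell'\theta$ varies by at most $\sqrt d\,\|\theta\|\gamma_0$ on the cell, so each scalar part takes at most $\sqrt d\,\|\theta\|+2$ values. Hence $v$ takes at most $M_t=(\sqrt d\,\|\theta\|+2)^{(N+1)t}$ values on the cell. Since $\sum_tM_t\varepsilon_t<\infty$, Lemma 1 gives, a.s. for large $t$,

$$|h_\ell'v|\ge\varepsilon\gamma_0\|v\|. \tag{7}$$

If $\ell$ is public, then $|h_\ell'v|=\|h_\ell\|\|v\|$, and (7) again holds for large $t$.

The pair used in the test arrives intact, and $\tilde h_\ell\in L_\ell$. Therefore

$$\tilde h_\ell'\xi_\ell-\tilde z_\ell=\tilde h_\ell'v+(\tilde h_\ell'\theta-\tilde z_\ell)=h_\ell'v+O(\gamma)(1+\|v\|). \tag{8}$$

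If the key passes, (7) and (8) yield $\varepsilon\gamma_0\|v\|\le\gamma/\varepsilon+O(\gamma)(1+\|v\|)$. As $\gamma=o(\varepsilon\gamma_0)$, we obtain $\|v\|=O(\gamma/(\varepsilon^2\gamma_0))=O(\varepsilon^{g_\lambda-2})$. ∎

**Lemma 5.** *In the setting of Lemma 4, a.s. the stored vector satisfies $x^{F_1,F_2}=\theta+O(\varepsilon)$.*

*Proof.* The subspace $K_\lambda$ is the sum of the $L_\ell$ over the keys of levels up to $\lambda$. Thus the map $x\mapsto(P_\ell x)_\ell$ over these keys is injective on $K_\lambda$. If all these keys passed, Lemma 4 gives

$$x_\lambda=P_{K_\lambda}\theta+O(\varepsilon^{g_\lambda-2}). \tag{9}$$

If every key passed, the claim follows from (9) with $\lambda=d$, from $\operatorname{rk}(K_d,A)=d$, and from (6).

Otherwise, let $\ell\in\mathcal T_\lambda$ be the first key that failed, and let $\gamma$ be its grid size. Since $g_{\lambda-1}-2\ge1+Ng_\lambda$, (9) shows that $x_{\lambda-1}=P_{K_{\lambda-1}}\theta+O(\gamma)$. This is trivial for $\lambda=1$.

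Suppose that $F_{a(\ell)}$ is the true fault set. Then the pairs of $C_\ell$ arrive intact. Lemmas 2 and 3 together with (6) give $P_\ell(\xi_\ell-\theta)=O(\gamma)$. By (8), the residual is $O(\gamma)$, which is below $\gamma/\varepsilon$ for large $t$. This contradicts the failure. Hence the true fault set is $F_{3-a(\ell)}$, and the claim follows from (4) and (6). ∎

### D. Necessity and the exact condition

**Lemma 6.** *Suppose that $(i,F_1,F_2)$ is not verifiable. For every algorithm, possibly randomized and with unrestricted messages, there are a parameter $\theta$ and an attack by $F_1$ or $F_2$ under which $\hat\theta_i(k)$ does not converge to $\theta$ in probability.*

*Proof.* We construct one system that can be read as an execution with two different parameters.

*The network.* Let $U=U_i(F_1\cup F_2)$ and $U_a=U_i(F_a)$ for $a=1,2$. Take one copy of each sensor in $U$, and a copy labeled $a$ of each sensor in $U_a\setminus U$. All copies run the algorithm, with independent directions, noises, and seeds drawn from the given laws.

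*Side $a$* consists of $U$ and the copies labeled $a$, linked as in the subgraph induced by $U_a$. An in-neighbor of $U$ outside $U$ belongs to $F_1\cup F_2$, and hence to at most one of $U_1,U_2$. So no incoming link has two senders. Incoming links without a sender carry a fixed null message.

*The measurements.* Let $K=K_d$ and $A^\circ=\{\ell\in A:L_\ell\not\subseteq K\}$. Since $\mathcal T_{d+1}=\varnothing$, no $\ell\in A^\circ$ is redundant in $B_1$ or $B_2$ given $K$. On side $a$, rescale the component of $h_\ell$ orthogonal to $W(K,B_a\setminus\{\ell\})$. This gives a vector $n_{a\ell}$ with

$$n_{a\ell}\perp K,\qquad h_\ell'n_{a\ell}=1,\qquad h_j'n_{a\ell}=0\quad(j\in B_a\setminus\{\ell\}).$$

Take standard Gaussian variables $\vartheta\in K$, $\vartheta_1,\vartheta_2\in K^\perp$, and $\zeta\in\mathbb R^{A^\circ}$, independent of each other and of everything else. Define

$$\theta_a=\vartheta+\vartheta_a+\sum_{\ell\in A^\circ}\bigl(\zeta_\ell-h_\ell'(\vartheta+\vartheta_a)\bigr)n_{a\ell}.$$

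Then $P_K\theta_a=\vartheta$, and on side $a$ we have

$$h_j'\theta_a=\begin{cases}\zeta_j,&j\in A^\circ,\\ h_j'\vartheta,&j\in A\setminus A^\circ,\\ h_j'(\vartheta+\vartheta_a),&j\in B_a\setminus A.\end{cases}\tag{10}$$

The first two lines do not depend on $a$. We can therefore generate the measurements of side $a$ from (1) with parameter $\theta_a$, for both sides at once.

Condition on all directions. The linear map $(\vartheta+\vartheta_a,\zeta)\mapsto\theta_a$ is onto $\mathbb R^d$, as one sees by taking $\zeta_\ell=h_\ell'(\vartheta+\vartheta_a)$. Hence $\theta_a$ is a nondegenerate Gaussian vector. Since $\operatorname{rk}(K,A)<d$, there is also a vector $v\ne0$ orthogonal to $W(K,A)$. The choice $\vartheta_1=v$, with the other Gaussian variables zero, gives $\theta_1-\theta_2=v$. So $\theta_1-\theta_2$ is a nonzero linear function of these variables, and

$$\theta_1\ne\theta_2\quad\text{a.s.} \tag{11}$$

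*The attacks.* Consider the real network with parameter $\theta$ and fault set $F_a$, and let $b=3-a$. The adversary draws a seed $S$ consisting of $\vartheta_b$ and of the directions, noises, and seeds of the copies labeled $b$. It simulates these copies with the values $z_j=h_j'(P_K\theta+\vartheta_b)$, feeding them the messages that it overhears from $U$. It controls all links entering $U_a$, and sends on them what the constructed system prescribes. This attack obeys Assumption 3.

Let $X$ collect the directions, noises, and seeds in $U_a$. Under this attack, $\hat\theta_i(k)=\Psi_k(\theta,X,S)$ for a measurable map $\Psi_k$. By (10), the estimate of sensor $i$ in the constructed system is $\Psi_k(\theta_a,X,S)$.

Suppose that the lemma fails. By dominated convergence, $\Psi_k(\theta,X,S)-\theta\to0$ in probability when $\theta$ is standard Gaussian and independent of $(X,S)$. In the constructed system, $(X,S)$ has the same law, and $\theta_a$ has a density given $(X,S)$. The law of $(\theta_a,X,S)$ is thus absolutely continuous with respect to this product law.

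Convergence in probability is preserved under such a change of measure. So, in the constructed system, $\hat\theta_i(k)$ converges in probability to both $\theta_1$ and $\theta_2$. This contradicts (11). ∎

These lemmas give the main result.

**Theorem 1.** *Under Assumptions 1–3, an algorithm resilient at sensor $i$ exists if and only if $i$ is verifiable. Algorithm 1 is resilient at all verifiable sensors simultaneously and uses one bit per link per step. Almost surely, its error decays exponentially if $\sigma=0$, and is $O(k^{-\beta})$ for some $\beta>0$ if $\sigma>0$.*

*Proof.* Necessity is Lemma 6. For sufficiency, let $i$ be verifiable and normal, let $F$ be the true fault set, and let $k_t\le k<k_{t+1}$. All stored vectors come from phase $t-Q$ or later. By Lemma 5, every $x^{F,G}$ lies within a distance $r=O(\varepsilon_{t-Q})$ of $\theta$.

The objective in (5) is then at most $2r$ at $F$, and hence also at $\hat F$. Consequently,

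$$\|\hat\theta_i(k)-\theta\|\le\|x^{\hat F,\hat F}-x^{\hat F,F}\|+\|x^{\hat F,F}-\theta\|\le3r.$$

If $\sigma=0$, then $k<T+c\,\Gamma^{t+1}$, so $\varepsilon_{t-Q}\le2^{-(k-T)/(c\Gamma^{Q+1})}$. If $\sigma>0$, then $k=O(\varepsilon_{t+2}^{-3})$, so $\varepsilon_{t-Q}=O(k^{-\beta})$ with $\beta=1/(3\Gamma^{Q+2})$. ∎

**Corollary 1.** *The condition takes the following forms.*

1. *If all directions are public, a triple is verifiable if and only if the directions in $A$ span $\mathbb R^d$.*
2. *If $L_\ell=\mathbb R^d$ for all $\ell$, a triple is verifiable if and only if*

$$|A|\ge d,\qquad\text{or}\qquad |A|\ge1\ \text{ and }\ \max\{|B_1|,|B_2|\}\ge d+1 .$$

*Proof.* In the first case, $K_d\subseteq W(\{0\},A)$. In the second, $\operatorname{rk}(\{0\},C)=\min\{d,|C|\}$, so an element of $B_a$ is redundant given $\{0\}$ exactly when $|B_a|\ge d+1$. If $\mathcal T_1\neq\varnothing$, then $K_d=\mathbb R^d$. Otherwise $K_d=\{0\}$. ∎

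**Remark 1.** For the $f$-total model, the first case is the necessary condition of [3, Theorem 2], applied to a constant state. In the second case, a single direction needs to survive the deletion of both fault sets, and the sensor's own direction will do.

The graph condition of [7] also implies verifiability in the $f$-local model. Each sensor in $U_i(F_1\cup F_2)$ has at most $2f$ in-neighbors outside that set. Strong $(2f+1)$-robustness therefore already forces the set to contain a fully excited sensor.

## V. Rates Against Any Number of Faults

The exponent $\beta$ in Theorem 1 is very small, and Algorithm 1 uses the graph and $\mathfrak F$. Full-dimensional private directions remove both drawbacks. In this section, $F$ is arbitrary. Each sensor may designate in advance one direction with $L_\ell=\mathbb R^d$ as its *key*.

### A. Cooperative excitation

A sensor that already has a good estimate $x$ can publish an accurate equation while revealing its key only coarsely. Indeed, for a key $h$ with local estimate $\hat z=h'\theta+e$, and for any $\tilde h$,

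$$\hat z+(\tilde h-h)'x=\tilde h'\theta+e+(\tilde h-h)'(x-\theta). \tag{12}$$

The last term is a product of two errors. The algorithm below uses this to spread the loss of secrecy over the sensors.

To *announce* a pair means to flood it. Each copy carries the index of its direction and the list of sensors it has visited. A sensor keeps a copy only if the list ends with the in-neighbor that delivered it, has no repetition, and does not contain the receiver. It keeps only the first copy with a given index and list in each stage, and forwards it with its own name appended.

The number of kept pairs is thus bounded in terms of $m$ and $N$. Every pair announced in $U_i(F)$ reaches $i$ intact within $m$ steps, along a path of normal sensors.

Stage $t$ has precision $\eta_t=2^{-t^4}$. It starts at time $k_t=T+m(m+1)t^2\eta_t^{-2}$, uses the values $\hat z_\ell(k_t)$, and has $m+1$ slots of $m$ steps each. The orderings $\pi_t$ cycle through all $m!$ orderings of $\mathcal V$. Each key holder maintains an estimate $x$, which is its output, and a number $p$ of released digits. Initially $x=0$ and $p=0$.

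---

**Algorithm 2: Stage $t$**

1. For every direction $j$ that is not a key, its owner announces and keeps $([h_j]_{\eta_t},[\hat z_j]_{\eta_t})$.
2. The key holders act one at a time in the order $\pi_t$. A holder with key $h$ and local estimate $\hat z$ does the following.
   - It solves every nonsingular system of $d$ equations $\tilde h_j'\xi=\tilde z_j$ formed from the pairs kept so far in this stage. The solutions, listed in a fixed order, are its *candidates*.
   - If some candidate satisfies $|h'\xi-\hat z|\le t\eta_t$, it *accepts* the first one, setting $x\leftarrow\xi$ and $p\leftarrow p+t^2$. Otherwise it keeps $x$ and sets $p\leftarrow p+t^2+t^4-(t-1)^4$.
   - It announces $\tilde h=[h]_{2^{-p}}$ and $\tilde z=[\hat z+(\tilde h-h)'x]_{\eta_t}$.

---

Write $x_t$ and $p_t$ for the values after stage $t$, and let $J$ bound the number of candidates. By (2), Chebyshev's inequality, and the Borel–Cantelli lemma, a.s. $|e_\ell(k_t)|\le\eta_t$ for all large $t$.

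**Lemma 7.** *For every normal key holder, a.s. $\|x_t-\theta\|\le2^{p_t}\eta_t$ for all large $t$.*

*Proof.* Put $q_{-1}=1$. Let $q_t$ be the least integer $q\ge\max\{q_{t-1},p_t\}$ such that $\|x_t-\theta\|\le2^q\eta_t$. It suffices to show that eventually $q_t=p_t$.

Condition on the other directions, all noises, and the adversary's seed. The holder's *history* is the sequence of its choices (a candidate index or none) and its announced key pairs. The history before stage $s$ determines its candidates in stage $s$.

Fix $t$, an integer $q\ge1$, and a $2^{-q}$-cell. We count the histories that arise from keys $h$ in this cell with $q_{t-1}=q$. In each stage $s<t$ there are at most $J+1$ choices. Given the earlier history, the choice determines $x_s$ and $p_s$. Since $q_s\le q$, we have $p_s\le q$ and $2^{-q}\|x_s-\theta\|\le\eta_s$.

Thus $\tilde h$ is constant on the cell, and the quantity in (12) varies by at most $\sqrt d\,\eta_s$. So $\tilde z$ takes at most $\sqrt d+2$ values. It follows that $x_t$ takes at most $M^t$ values on this part of the cell, where $M=(J+1)(\sqrt d+2)$.

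Apply Lemma 1 with the indices $(t,q)$, grid size $2^{-q}$, and $\rho_{t,q}=(2M)^{-t}q^{-2}$. The map $v_{t,q}$ equals $x_t-\theta$ where $q_{t-1}=q$, and is zero elsewhere. We obtain, a.s. for large $t$,

$$|h'(x_t-\theta)|\ge(2M)^{-t}q_{t-1}^{-2}\,2^{-q_{t-1}}\|x_t-\theta\|.$$

If a candidate is accepted, the left side is at most $(t+1)\eta_t$. If none is accepted, then $x_t=x_{t-1}$. Therefore

$$q_t\le\begin{cases}\max\{p_t,\ q_{t-1}+2\log_2q_{t-1}+O(t)\},&\text{if a candidate is accepted},\\ \max\{p_t,\ q_{t-1}+t^4-(t-1)^4\},&\text{otherwise}.\end{cases}$$

Since $p_t\le q_{t-1}+O(t^3)$, both cases give $q_t\le3q_{t-1}+O(t^3)$. Hence $\log_2q_t=O(t)$. Subtracting the update of $p_t$, we find in both cases that

$$0\le q_t-p_t\le\max\{0,\ q_{t-1}-p_{t-1}-t^2+O(t)\}.$$

This forces $q_t=p_t$ for all large $t$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold with an arbitrary fault set $F$, and let $i$ be a normal key holder. Let $n_i$ be the number of keys in $B_i(F)$, including its own. Let $d_i$ be the a.s. codimension of the span of the directions in $B_i(F)$ that are not keys. If $n_i>d_i$, then under Algorithm 2 and every attack,*

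$$\|\hat\theta_i(k)-\theta\|\le k^{-\frac12\left(1-\frac{d_i}{n_i}\right)+o(1)}\quad\text{a.s.}$$

*Proof.* By Lemma 7 and (12), the pair announced by a normal key holder satisfies $\tilde z-\tilde h'\theta=O(\eta_t)$. Also $\tilde h\to h$, because $p_t\to\infty$. Both facts hold as well for the pairs that normal sensors announce in Step 1.

Take a maximal independent family of non-key directions in $B_i(F)$. Together with any $d_i$ keys, it a.s. forms a basis of $\mathbb R^d$. Suppose that at least $d_i$ key holders of $U_i(F)$ precede $i$ in $\pi_t$. Then $i$ has a candidate $\xi=\theta+O(\eta_t)$. Its residual is $O(\eta_t)$, so $i$ accepts some candidate when $t$ is large.

Over all orderings, the position of $i$ among the $n_i$ key holders is uniform. Hence, in every late block of $m!$ consecutive stages, sensor $i$ fails to accept in at most a fraction $d_i/n_i$ of them. The increments $t^4-(t-1)^4$ vary by $O(t^2)$ within a block. Summing the updates gives $p_t\le(d_i/n_i)t^4+O(t^3)$. By Lemma 7,

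$$\|x_t-\theta\|\le2^{-(1-d_i/n_i)t^4+O(t^3)}.$$

For $k_{t+1}\le k<k_{t+2}$, the output is $x_t$ or $x_{t+1}$, and $\log_2k=2t^4+O(t^3)$. The claim follows. ∎

Suppose that $L_\ell=\mathbb R^d$ for all $\ell$ and that every sensor with a direction designates a key. Then $n_i>d_i$ is equivalent to $|B_i(F)|\ge d+1$. Thus one algorithm serves all such sensors under all fault sets.

### B. A lightweight rule

We now return to the situation of [7], where some sensors are fully excited. Let $\mathcal S$ be the set of sensors whose own directions a.s. span $\mathbb R^d$, and suppose that every other sensor has a key.

Estimates start at zero, and are updated and sent only at times $k_1<k_2<\cdots$. A sensor in $\mathcal S$ uses the least-squares solution of its equations $h_\ell'x=\hat z_\ell(k_t)$. Any other sensor $i$, with key $h$, sets

$$x_i(t)\in\arg\min_{\xi\in\mathcal X_i(t)}|h'\xi-\hat z(k_t)|. \tag{13}$$

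Here $\mathcal X_i(t)$ contains its previous estimate and the latest vector from each in-neighbor, and ties are broken by sensor index. An update costs $O(d)$ operations per in-neighbor.

**Theorem 3.** *Let Assumptions 1–3 hold with an arbitrary fault set $F$, and let $i$ be a normal sensor with $U_i(F)\cap\mathcal S\ne\varnothing$. Under the above rule, the following hold a.s. for every attack.*

1. *If $\sigma=0$ and $k_t=T+t$, then $\hat\theta_i(k)=\theta$ for all $k\ge T+m$.*
2. *If $k_t=T+2^{t^2}$, then $\|\hat\theta_i(k)-\theta\|\le k^{-1/2+o(1)}$.*

*Proof.* Consider a normal sensor $i\notin\mathcal S$, and condition on the other directions, the noises, and the adversary's seed. The vector $x_i(t)-\theta$ is determined by the first $t$ choices in (13). As a function of the key $h$, it therefore takes at most $m^t$ values.

Let $\sigma=0$. Almost surely, $h$ is orthogonal to none of these countably many values except zero. So whenever an in-neighbor offers $\theta$, the sensor selects $\theta$. Induction along a path of normal sensors from $\mathcal S$ proves the first claim.

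For the second claim, (2) and the Borel–Cantelli lemma give $|e_\ell(k_t)|\le t2^{-t^2/2}$ for large $t$. Apply Lemma 1 with grid size $1$ and $\rho_t=(2m)^{-t}$. Together with (13), it gives, for every normal in-neighbor $j$ and large $t$,

$$(2m)^{-t}\|x_i(t)-\theta\|\le|h'(x_i(t)-\theta)|\le\|h\|\,\|x_j(t-1)-\theta\|+2t\,2^{-t^2/2}.$$

Normal sensors in $\mathcal S$ have error $O(t2^{-t^2/2})$. Induction along a path of length less than $m$ yields $\|x_i(t)-\theta\|\le2^{-t^2/2+O(t)}$. Finally, $\log_2k=t^2+O(t)$ for $k_t\le k<k_{t+1}$. ∎

**Remark 2.** With Gaussian noise of constant variance and bounded inputs, the exponent $1/2$ cannot be improved even by a fault-free fusion center. Theorem 3 attains it, as does Theorem 2 when $d_i=0$. We do not know whether the exponent in Theorem 2 is optimal when $d_i>0$. The rates are asymptotic, and their constants are not uniform over the densities. The costs of Algorithms 1 and 2 can grow at least exponentially with $m$.

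## VI. Examples

The following cases can be checked by hand.

*Complete graph.* Let each sensor have one direction, and let at most $f$ sensors be faulty, where $1\le f<m$. With public directions, Corollary 1 requires $m\ge d+2f$.

Now let $L_\ell=\mathbb R^d$ for all $\ell$. If $m\ge d+f+1$, then $|B_a|\ge d+1$ and $A\ne\varnothing$ for every triple, so all sensors are verifiable. If $m=d+f$, two distinct fault sets of size $f$ give $|B_1|=|B_2|=d>|A|$. If $m<d+f$, then (4) fails. The exact threshold is therefore $m\ge d+f+1$.

*Ring.* Consider a bidirectional ring with one direction per sensor. With public directions, not even one fault can be tolerated, since taking the two neighbors of $i$ as $F_1$ and $F_2$ leaves $|A|=1$. With $L_\ell=\mathbb R^d$, Theorem 2 shows that every arc of $n\ge d+1$ consecutive normal sensors estimates $\theta$, even if all other sensors are faulty. For $n=10d$, the error is at most $k^{-0.45+o(1)}$.

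*Two levels.* This example shows that the recursion (3) cannot be stopped after one step. Let $d=4$, with standard basis $b_1,\dots,b_4$. The only links go from sensors 1 and 2 to sensor 3, and $\mathfrak F=\{F_1,F_2\}$ with $F_1=\{2\}$ and $F_2=\{1\}$. The directions are as follows.

| Sensor | Directions |
|---|---|
| 1 | public $b_1,b_2,b_3$ |
| 2 | public $b_3,b_4$ |
| 3 | private $h\in\operatorname{span}\{b_1,b_2\}$ and private $h^*\in\mathbb R^4$ |

At sensor 3, both $B_1$ and $B_2$ have rank 4. The only key of level 1 is $h$, which is redundant in $B_1$. This gives $K_1=\operatorname{span}\{b_1,b_2\}$ and $\operatorname{rk}(K_1,A)=3$. Given $K_1$, the direction $h^*$ becomes redundant in $B_2$, so $K_2=\mathbb R^4$ and sensor 3 is verifiable. It first checks part of the report of sensor 1, and then uses that part to check sensor 2.

## VII. Conclusion

We have given an exact condition for resilient estimation of a constant parameter when regressor directions may be private and all communication is public. For a sensor with a direction of its own, and with full-dimensional private directions, one direction beyond the fault-free requirement suffices against any number of Byzantine sensors. Open problems include the optimal noise exponent under purely cooperative excitation, algorithms of polynomial cost for that case, and parameters that change over time.
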